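# Future Ciphertexts for Whole Load Profiles: Tight Error Bounds under Pure Differential Privacy with a Constant Fraction of Colluders

Claude

*Autonomous unpublished manuscript*

***Abstract*—A future ciphertext lets an aggregator decrypt a sum after a smart meter fails, at the price of disclosing a noisy copy of every reading. We ask what this costs when pure $\epsilon$-differential privacy must cover all $T$ readings of a meter together. Suppose that $N$ meters with readings in $[0,1]$ report one way, fail independently with probability at most $p\le 1/2$, and may stay silent for all $T$ slots. Let $\epsilon\le1$, and let a fixed positive fraction of the meters, at most half, give their keys to the aggregator. We prove that the least per-slot mean squared error of any such protocol is**

$$\Theta\!\left(\min\left\{N^2,\ \frac{T^2}{\epsilon^2}+\frac{NpT}{\epsilon^2}\,\min\Big\{T,\ \ln\Big(e+\frac{\epsilon^2}{pT}\Big)\Big\}\right\}\right).$$

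**The upper bound keeps the future ciphertexts and changes only the value that a meter encrypts. It improves on per-slot budgeting by a factor of up to $T$. The lower bound allows arbitrary correlated keys and arbitrary decoders. It shows that the logarithm is real: the optimal cost of one failure grows as failures become rarer.**

## I. Introduction and Related Work

The habits of a household show in its load profile, the sequence of its meter readings. A useful privacy guarantee should therefore cover a window of $T$ readings, such as a day. An aggregation protocol must also survive missing reports, preferably without asking the working meters for help.

Won, Ma, Yau and Rao [1] tolerate failures *proactively*. Each meter uploads in advance a *future ciphertext*, a noisy version of its mask, which stands in for a missing report. An aggregator holding both ciphertexts of a meter can subtract them and see a noisy reading, called a *sly result* in [1]. The privacy budget is accordingly divided between the sly results and the noisy total, or *primary result*.

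The analysis in [1] concerns one slot. Spending $\epsilon/T$ per slot protects a whole window, with mean squared error (MSE) of order $(1+w)T^2/\epsilon^2$, where $w=Np$ is the expected number of failures. Even a trusted curator must pay $T^2/\epsilon^2$ [11]. But a sly result concerns a single meter, and a single meter can publish its profile with variance $O(T/\epsilon^2)$ per slot [5]. So does a failure cost $T^2$, or only $T$?

The difficulty is that the noise in a future ciphertext is fixed before the readings exist. The known local mechanisms with variance $O(T/\epsilon^2)$ do not simply add data-independent noise, so they cannot be substituted for it.

Our **main contribution** is to answer the question, for $\epsilon\le1$ and $p\le1/2$. Put

$$\Lambda(n)=\min\Big\{T,\ \ln\Big(e+\frac{n\,\epsilon^2}{NpT}\Big)\Big\},\qquad 
\Phi(n)=\min\Big\{N^2,\ \frac{T^2+NpT\,\Lambda(n)}{\epsilon^2}\Big\}. \tag{1}$$

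- We give a real-time protocol with MSE $O(\Phi(N))$ that is private against up to $N/2$ colluders. It sends the same ciphertexts per slot as [1].
- We prove that every one-way protocol that is private against $N_c\le N/2$ colluders, and that tolerates window-long outages, has MSE $\Omega(\Phi(N_c))$. The bounds match when $N_c$ is a constant fraction of $N$, as in the trust model of [1].

Thus the answer is $T$ times a logarithm, capped at $T^2$. For a fixed expected number of failures, this logarithm grows with the size of the network. The lower bound rests on a rigidity property: *an aggregator with many colluders can extract almost additive sly results from any accurate protocol.*

Our **other contributions** are two. We show that protocols whose error does not depend on the readings cannot beat the order of per-slot budgeting, apart from the trivial bound $N^2$, however their noise is correlated. We also give an $(\epsilon,\delta)$ variant in which the cost of a failure does not depend on $\delta$.

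**TABLE I: Per-slot MSE when a whole window is protected.**

| Scheme | Privacy | Order of $\epsilon^2\cdot$MSE |
|---|---|---|
| Trusted curator [11] | pure | $T^2$ |
| Local randomization [5] | pure | $NT$ |
| [1] with per-slot budgets | pure | $T^2+wT^2$ |
| **This paper** | pure | $T^2+wT\Lambda(N)$ |
| Correlated Gaussian noise [4] | $(\epsilon,\delta)$ | $(1+w)\,T\ln(1/\delta)$ |
| **This paper** | $(\epsilon,\delta)$ | $T\ln(2/\delta)+wT\ln(e+\epsilon^2/(pT))$ |

The trivial cap $N^2$ on the MSE is omitted, and $\delta$ is small.

The closest lower bound we know is that of Vithana et al. [4], who optimize one-round aggregation with dropouts and colluders within the class of Gaussian noise and linear decoders. The binary protocol [3] is also one-way, but gives approximate privacy and is analyzed per slot. Reactive protocols [2], [18] use further rounds after failures occur and lie outside our model.

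Several of our tools are borrowed.

- Bun, Nelson and Stemmer [6] showed that pure local privacy admits square-root composition.
- Stopping when a budget runs out is the idea of privacy filters [7], [8]. Filters on the realized loss appear in [9], [10].
- Our two preliminary lower bounds use packing [11] and fingerprinting [12], [13].
- Gaining a logarithm through group privacy is due to Steinke and Ullman [14].
- That colluders can rerun a non-interactive protocol on inputs of their choice is the residual-function attack [15].

## II. Preliminaries

### A. Differential privacy

Two probability laws are *$\epsilon$-close* if each is at most $e^\epsilon$ times the other on every event. Closeness is preserved by mixtures and by post-processing. If $P$ and $Q$ are $\epsilon$-close and $\epsilon\le1$, then

$$|\mathbb E_Ph-\mathbb E_Qh|\le (e^\epsilon-1)\,\mathbb E_Q|h|\le2\epsilon\,\mathbb E_Q|h|. \tag{2}$$

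**Definition 1.** *A randomized function of the readings is $\epsilon$-differentially private ($\epsilon$-DP) if its laws are $\epsilon$-close on any two inputs that differ only in the profile of one meter.*

The relaxation $(\epsilon,\delta)$-DP allows an additive $\delta$ in the inequalities.

### B. Distributed noise generation

The Laplace law $\mathrm{Lap}(b)$ has density $e^{-|y|/b}/(2b)$ and variance $2b^2$. Adding it independently to each coordinate of a vector of $\ell_1$-sensitivity $d$ is $(d/b)$-DP. It is the sum of $n$ independent *shares*, each a difference of two independent gamma variables of shape $1/n$ and scale $b$ [17].

For $\alpha<1$, adding Gaussian noise of variance $2d^2\ln(2/\delta)/\alpha^2$ to a vector of $\ell_2$-sensitivity $d$ is $(\alpha,\delta)$-DP [16].

### C. Composability

Suppose that one output is $\beta$-DP and that, given any value of it, a second output is $(\alpha,\delta)$-DP. Then the pair is $(\alpha+\beta,\delta)$-DP [16]. This includes the case $\delta=0$.

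## III. System Model and Problem Definition

### A. Problem definition

There are $N\ge2$ meters and $T\ge1$ slots. Meter $i$ has a profile $x_i=(x_{i,1},\dots,x_{i,T})\in[0,1]^T$. Throughout, $0<\epsilon\le1$ and $0<p\le1/2$.

A *proactive protocol* starts from keys $K=(K_0,K_1,\dots,K_N)$. Their joint law is arbitrary but independent of the readings, and they include all random coins. The aggregator holds $K_0$, which includes any buffered future ciphertexts.

In slot $t$, meter $i$ sends one message computed from $K_i$ and $x_{i,1},\dots,x_{i,t}$. Let $W_t$ be the set of meters whose message is lost. From $K_0$ and the messages received so far, the aggregator outputs an estimate $\hat S_t$ of

$$S_t=\sum_{i\notin W_t}x_{i,t}.$$

### B. Trust model

A set $C$ of at most $N_c\le N/2$ meters may give their keys to the aggregator. The protocol is *$\epsilon$-DP against $N_c$ colluders* if, for every such $C$, the view

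$$\big(K_0,\ (K_i)_{i\in C},\ \text{all messages of the meters outside } C\big)$$

is $\epsilon$-DP in the profiles outside $C$. Privacy is information-theoretic. Losing messages only post-processes this view.

### C. Network model

Failures are independent across meters and independent of the keys and readings, and $\Pr(i\in W_t)\le p$. The failures of one meter may be correlated over time, so an outage may last the whole window.

The *MSE* $V$ of a protocol is the supremum of $\mathbb E(\hat S_t-S_t)^2$ over inputs, slots and such failure laws.

## IV. Protocol Description and Analysis

### A. Initial setup

Ciphertexts are real numbers modulo $3N$. In each slot, each pair of meters shares an independent uniform mask, which one adds and the other subtracts. Let $r_{i,t}$ be the net mask of meter $i$, so that $\sum_i r_{i,t}=0$. These ideal masks replace the pseudorandom ones of [1]. Any partner graph that stays connected after deleting $N_c$ meters would serve equally well.

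Write $\epsilon=\alpha+\beta$ with $\alpha,\beta>0$, and take parameters $m\ge1$ and $b>0$. For each slot, meter $i$ independently draws

- $G_{i,t}$, a share of $\mathrm{Lap}(mT/\alpha)$ with $n=N-N_c$;
- $L_{i,t}\sim\mathrm{Lap}(b)$.

### B. Aggregation with future ciphertexts

Center the readings as $z_{i,t}=x_{i,t}-\tfrac12$. Meter $i$ encodes $z_{i,t}$ as a value $\tilde z_{i,t}\in[-m/2,m/2]$. Following [1], its current and future ciphertexts are

$$c_{i,t}=\tilde z_{i,t}+G_{i,t}+r_{i,t},\qquad \hat c_{i,t}=G_{i,t}+r_{i,t}+L_{i,t}.$$

The future ciphertexts do not depend on the readings and are buffered in advance. The sly result is $Y_{i,t}=\tilde z_{i,t}-L_{i,t}$.

The aggregator adds $c_{i,t}+\frac12$ over $i\notin W_t$ and $\hat c_{i,t}$ over $i\in W_t$. Modulo $3N$, it obtains $S_t+\xi_t$, where

$$\xi_t=\sum_{i\notin W_t}(\tilde z_{i,t}-z_{i,t})+\sum_{i=1}^NG_{i,t}+\sum_{i\in W_t}L_{i,t}. \tag{3}$$

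It takes the representative in $[-N,2N)$ and clips it to $[0,N]$. Wrap-around requires $|\xi_t|\ge N$, so in every case $|\hat S_t-S_t|\le|\xi_t|$.

The *plain encoding* is $\tilde z=z$, with $m=1$ and $b=T/\beta$. This is the protocol of [1] with per-slot budgets, and (3) gives

$$V\le\frac{N}{N-N_c}\cdot\frac{2T^2}{\alpha^2}+\frac{2NpT^2}{\beta^2}. \tag{4}$$

### C. Filtered encoding

A meter knows its own noise, so it can compute its sly results and see how much they reveal. We give it far less noise than the plain encoding needs, and let it stop contributing on the rare occasions when that noise is not enough.

Choose $\gamma\in(0,1/2]$ and set

$$m=\frac1{1-\gamma},\qquad s=\frac{\beta}{4\sqrt{2T\ln(2/\gamma)}},\qquad b=\frac{m}{2s}.$$

We drop the index $i$. The meter starts with $\ell_0=0$ and does the following in slot $t$.

1. It is *active* if $|\ell_{t-1}|\le\beta/2-s$. Let $\pi_t$ be the probability of this event over $L_1,\dots,L_{t-1}$, for its actual past readings.
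2. It sets $\tilde z_t=z_t/\max\{\pi_t,1-\gamma\}$ if it is active, and $\tilde z_t=0$ otherwise.
3. It computes $Y_t=\tilde z_t-L_t$ and updates
$$\ell_t=\ell_{t-1}+\frac{|Y_t|-|Y_t-\tilde z_t|}{b}.$$

The number $\pi_t$ is a deterministic function of $x_1,\dots,x_{t-1}$, defined by recursion on $t$. Each update has absolute value at most $m/(2b)=s$. Once the meter is inactive, $\ell$ stays fixed. An inactive meter keeps sending ciphertexts and does not announce its state.

### D. Privacy analysis

**Theorem 1.** *With either encoding, the protocol is $\epsilon$-DP against $N_c$ colluders.*

*Proof:* We first show that the vector $Y=(Y_1,\dots,Y_T)$ of one meter is $\beta$-DP. For the plain encoding this is the Laplace mechanism.

For the filtered encoding, fix a profile. Then $\tilde z_t$ is a function of $Y_1,\dots,Y_{t-1}$, and $L_t$ is independent of these. So the density of $Y$ at $y$ is

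$$\prod_{t=1}^T\frac{e^{-|y_t-\tilde z_t|/b}}{2b}=e^{\ell_T}\prod_{t=1}^T\frac{e^{-|y_t|/b}}{2b}.$$

The last product does not depend on the profile. The value of $\ell$ changes only when $|\ell|\le\beta/2-s$, and then by at most $s$. Hence $|\ell_T|\le\beta/2$ for every $y$, and any two profiles give $\beta$-close laws.

Now fix the colluders, condition on their keys, and let $H$ be the set of other meters. In each slot, $(r_{i,t})_{i\in H}$ is uniform subject to a known sum. Also $\hat c_{i,t}=c_{i,t}-Y_{i,t}$. The view can therefore be simulated from the sly results of $H$ and the primary results

$$P_t=\sum_{i\in H}(\tilde z_{i,t}+G_{i,t}).$$

The sly results of different meters are independent, so together they are $\beta$-DP. Given their values, each $\tilde z_{i,t}$ is a function of $x_i$. Changing one profile thus moves $(\sum_{i\in H}\tilde z_{i,t})_{t\le T}$ by at most $mT$ in $\ell_1$.

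The shares are independent of the sly results. Since $|H|\ge N-N_c$, they sum in each slot to $\mathrm{Lap}(mT/\alpha)$ plus independent noise. So $(P_t)_{t\le T}$ is conditionally $\alpha$-DP, and composition finishes the proof. ■

### E. Error analysis

**Theorem 2.** *With the filtered encoding,*

$$V\le\frac{N}{N-N_c}\cdot\frac{2m^2T^2}{\alpha^2}+\frac{16\,Np\,m^2\,T\ln(2/\gamma)}{\beta^2}+\frac{Nm\gamma}{4}. \tag{5}$$

*Consequently, for every $N_c\le N/2$, there is a proactive protocol that is $\epsilon$-DP against $N_c$ colluders and has $V=O(\Phi(N))$.*

*Proof:* We first bound the probability that a meter becomes inactive. Given the past, the increment of $\ell$ in slot $t$ is $(|\tilde z_t-L_t|-|L_t|)/b\in[-s,s]$. With $u=|\tilde z_t|/b\le s$, its conditional mean is $u+e^{-u}-1\in[0,s^2/2]$.

So $\ell_t$ is a martingale plus a drift of at most $Ts^2/2$. By the maximal Azuma–Hoeffding inequality, with probability at least $1-\gamma$ the martingale never exceeds

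$$s\sqrt{2T\ln(2/\gamma)}=\beta/4$$

in absolute value. Since $\sqrt{2\ln(2/\gamma)}>1.6$ and $\beta\le1$, we have $s<\beta/6$ and $Ts^2/2<\beta/80$. Thus $\beta/4+Ts^2/2\le\beta/2-s$, and $\pi_t\ge1-\gamma$ for all $t$.

It follows that $\mathbb E\tilde z_t=z_t$ and

$$\operatorname{Var}\tilde z_t=z_t^2(1/\pi_t-1)\le m\gamma/4.$$

Given $W_t$, all summands in (3) are independent with mean zero. Adding their variances gives (5).

For the last claim take $\alpha=\beta=\epsilon/2$ and $\gamma=\min\{1/2,\,pT/\epsilon^2\}$. Then $m\le2$ and $\ln(2/\gamma)\le2\ln(e+\epsilon^2/(pT))$. The last term of (5) is at most $NpT/(2\epsilon^2)$. The best of (4), (5) and the constant output $0$ has MSE $O(\Phi(N))$. ■

### F. Two variants

**Constant memory.** A meter can avoid computing $\pi_t$ by using $\tilde z_t=z_t$ when active, with $m=1$ and $\gamma=1/N$. The privacy proof and the bound on the stopping probability are unchanged. The first sum in (3) is at most half the number of inactive meters in absolute value, so its second moment is at most $1/2$. It is uncorrelated with the other two sums. The MSE is $O((T^2+NpT\ln N)/\epsilon^2)$, and the filter stores a single number.

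**Approximate privacy.** Let the shares $G_{i,t}$ be Gaussian with variance $2m^2T\ln(2/\delta)/(\alpha^2(N-N_c))$. Given the sly results, the primary results have $\ell_2$-sensitivity at most $m\sqrt T$. The same proofs give $(\epsilon,\delta)$-DP with

$$V=O\!\left(\frac{T}{\epsilon^2}\Big(\ln\frac2\delta+Np\ln\Big(e+\frac{\epsilon^2}{pT}\Big)\Big)\right).$$

We claim only this upper bound for $\delta>0$.

## V. Lower Bound for All Proactive Protocols

**Theorem 3.** *There is an absolute constant $a>0$ with the following property. For $0\le N_c\le N/2$, every proactive protocol that is $\epsilon$-DP against $N_c$ colluders has*

$$V\ge a\,\Phi(N_c).$$

*If the errors $\hat S_t-S_t$ depend only on the keys and the failures, then $V\ge a\min\{N^2,(1+Np)T^2/\epsilon^2\}$, even for $N_c=0$.*

Fix a protocol with finite MSE $V$. Norms below are Euclidean.

### A. Every protocol has sly results

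Let $W$ contain each meter independently with probability $p$, and let the meters in $W$ be silent for the whole window. The output $\hat S\in\mathbb R^T$ and the error

$$\Delta=\hat S-\sum_{i\notin W}x_i$$

are functions of $(x,W,K)$. Neither depends on $x_j$ when $j\in W$, and $\mathbb E\|\Delta\|^2\le TV$ for every $x$.

For a function $h$ of $W$, define

$$D_jh=\mathbb E_W[h\mid j\notin W]-\mathbb E_W[h\mid j\in W].$$

An aggregator that receives all messages can run its decoder for every $W$. It can therefore compute

$$Q_j=D_j\hat S=x_j+D_j\Delta,$$

and so $Q_j$ is $\epsilon$-DP.

The functions $(p-\mathbf 1[j\in W])/\sqrt{p(1-p)}$ are orthonormal, and the corresponding coefficients of $h$ are $\sqrt{p(1-p)}\,D_jh$. By Bessel's inequality, for every $x$,

$$\frac1N\sum_j\mathbb E\|D_j\Delta\|^2\le T\sigma^2,\qquad \text{where }\ \sigma^2=\frac{2V}{Np}. \tag{6}$$

### B. Two preliminary bounds

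**Lemma 1.** $V=\Omega(\min\{N,T/\epsilon\}^2)$.

*Proof:* Use the failure law with no failures.

Suppose first that $T<16$. Let $k=\min\{N,\lfloor1/\epsilon\rfloor\}$. Compare the all-zero input with the input in which $k$ meters read $1$ in slot $1$. The two laws are $1$-close, so

$$2V\ge e^{-1}\,\mathbb E_0[\hat S_1^2+(\hat S_1-k)^2]\ge \frac{k^2}{2e}.$$

Now let $T\ge16$ and $k=\min\{N,\lfloor T/(16\epsilon)\rfloor\}$. Suppose that $V\le k^2/64$. For $u\in\{\pm1\}^T$, give $k$ meters the profile $(\mathbf 1+u)/2$ and the others $\mathbf 1/2$. By Markov's inequality, the event

$$\|2\hat S-N\mathbf 1-ku\|\le k\sqrt T/2$$

has probability at least $3/4$. Changing the $k$ profiles one at a time shows that it has probability at least $\frac34e^{-T/16}$ when all profiles equal $\mathbf 1/2$.

The event forces $u$ to agree with the sign of $2\hat S-N\mathbf 1$ in at least $3T/4$ coordinates. For fixed $\hat S$ and uniform $u$, this has probability at most $e^{-T/8}$. Since $e^{-T/8}<\frac34e^{-T/16}$, we have a contradiction. So $V>k^2/64$. ■

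**Lemma 2.** *If $V\le N^2/256$, then $V\ge NpT/(7200\,\epsilon^2)$.*

*Proof:* Draw $\theta_1,\dots,\theta_T$ independently and uniformly from $[1/4,3/4]$. Then draw independent bits $x_{j,t}$ with mean $\theta_t$, and put

$$v_{j,t}=\frac{x_{j,t}-\theta_t}{\theta_t(1-\theta_t)}.$$

Given $\theta$, these variables are independent, with mean zero and variance at most $16/3$.

The derivative of $\mathbb E[\hat S_t\mid\theta]$ in $\theta_t$ is $\sum_j\mathbb E[v_{j,t}\hat S_t\mid\theta]$. Moreover, $\mathbb E[\hat S_t\mid\theta]$ is within $\sqrt V$ of $(1-p)N\theta_t$. Integrating over $\theta$ gives

$$\sum_j\mathbb E[v_{j,t}\hat S_t]\ge(1-p)N-4\sqrt V\ge\frac{(1-p)N}{2}.$$

We have $\mathbb E_W\hat S=\mathbb E_W[\hat S\mid j\in W]+(1-p)Q_j$, and the first term does not depend on $x_j$. Hence, for uniform $j$,

$$\mathbb E\langle v_j,Q_j\rangle\ge T/2.$$

Let $Q_j'$ be the same statistic with $x_j$ redrawn independently given $\theta$. Then $\mathbb E\langle v_j,Q_j'\rangle=0$, and by (6),

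$$\mathbb E\langle v_j,Q_j'\rangle^2\le\tfrac{16}3\,\mathbb E\|Q_j\|^2\le\tfrac{16}3\,T(1+\sigma)^2.$$

Apply (2) conditionally on $j$, $\theta$ and both inputs. This yields $T/2\le(8\epsilon/\sqrt3)\sqrt T(1+\sigma)$, so $1+\sigma\ge\sqrt T/(10\epsilon)$.

Finally, given $\theta$ and all other bits, $x_{j,t}$ takes each value with probability at least $1/4$, and the two resulting laws of $Q_{j,t}$ are $1$-close. Since $y^2+(y-1)^2\ge1/2$, we get $\mathbb E(Q_{j,t}-x_{j,t})^2\ge1/(8e)$. So $\sigma\ge1/5$ by (6). Therefore $6\sigma\ge\sqrt T/(10\epsilon)$, which is the claim. ■

### C. Colluders make the sly results almost additive

The noise $D_j\Delta$ may depend on $x_j$ in an arbitrary way. We now show that the colluders can average almost all of this dependence away. Let $U$ be uniform on $\{\pm1\}^T$ and independent of everything else.

**Lemma 3.** *If $N_c\ge1$, there are random vectors $Z$ and $(R_u)_{u\in\{\pm1\}^T}$ on one probability space such that the laws of $u+Z+R_u$ are pairwise $\epsilon$-close, and*

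$$\mathbb E\|Z\|^2\le T\cdot\frac{8V}{Np},\qquad \mathbb E\|R_U\|^2\le T\cdot\frac{8V}{N_c}.$$

*Proof:* Let $x$ be uniform on $\{0,1\}^{N\times T}$. For a set $C$ of meters, let $A_C$ average over their profiles, keeping $W$, $K$ and the other profiles fixed. This is an orthogonal projection in $L^2$, and it commutes with each $D_j$.

Order the meters uniformly at random, and draw $n$ uniformly from $\{0,\dots,N_c-1\}$. Let $C$ consist of the first $n$ meters and let $j$ be the next one. Put

$$h=A_C\Delta-A_{C\cup\{j\}}\Delta.$$

For a fixed order and fixed $n$, orthogonality gives

$$\mathbb E\|h\|^2=\mathbb E\|A_C\Delta\|^2-\mathbb E\|A_{C\cup\{j\}}\Delta\|^2.$$

These terms telescope in $n$. Averaging over $n$ therefore gives

$$\mathbb E\|h\|^2\le TV/N_c. \tag{7}$$

With the keys of $C$, the aggregator can generate the messages of $C$ for every choice of their profiles. So the statistic

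$$2D_jA_C\hat S-\mathbf 1=(2x_j-\mathbf 1)+2D_jA_{C\cup\{j\}}\Delta+2D_jh$$

is a function of its view, and it is $\epsilon$-DP in $x_j$.

Let $Z$ be the middle term, which does not depend on $x_j$. Let $R_u$ be the last term evaluated at $x_j=(\mathbf 1+u)/2$. The probability space consists of the order, $n$, the keys and the other profiles. Closeness holds for each fixed order, $n$ and choice of the other profiles, so it holds for the mixture.

Since $j$ is uniform, Jensen's inequality and (6) give $\mathbb E\|Z\|^2\le4T\sigma^2$, which is the first bound.

For the second, note that $h=0$ whenever $j\in W$, because $\Delta$ then ignores $x_j$. Thus $D_jh=\mathbb E_W[h\mid j\notin W]$, and

$$\|D_jh\|^2\le\frac{\mathbb E_W\|h\|^2}{1-p}\le2\,\mathbb E_W\|h\|^2.$$

Now apply (7). ■

### D. Almost additive noise must be large

**Lemma 4.** *Suppose that the laws of $u+Z+R_u$, for $u\in\{\pm1\}^T$, are pairwise $\epsilon$-close, with $\mathbb E\|Z\|^2\le T\rho^2$ and $\mathbb E\|R_U\|^2\le T\tau^2$. Put*

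$$\kappa=\min\Big\{\frac T{216},\ \ln\frac1{16\tau}\Big\},$$

*where the logarithm is $+\infty$ if $\tau=0$. If $\kappa\ge2$, then $\rho^2\ge\kappa T/(192\,\epsilon^2)$.*

*Proof:* The idea is that a privacy guarantee for one shift of $Z$ can be iterated, although the $k$-fold shift corresponds to no valid profile.

Let $k=\lfloor\kappa/\epsilon\rfloor$, so that $1\le\kappa/2\le k\epsilon\le\kappa$. Put $d=k\sqrt T$ and $\eta_u=\mathbb E\|R_u\|/d$. For every $(1/d)$-Lipschitz function $g:\mathbb R^T\to[0,1]$,

$$\begin{aligned}\mathbb Eg(Z+u)&\le\mathbb Eg(u+Z+R_u)+\eta_u\\&\le e^\epsilon\,\mathbb Eg(-u+Z+R_{-u})+\eta_u\\&\le e^\epsilon\big(\mathbb Eg(Z-u)+\eta_u+\eta_{-u}\big).\end{aligned}$$

Apply this to the translates $g(\cdot+(2l-1)u)$ for $l=1,\dots,k$. We obtain

$$\mathbb Eg(Z+2ku)\le e^{k\epsilon}\big(\mathbb Eg(Z)+k(\eta_u+\eta_{-u})\big). \tag{8}$$

Define

$$B_u=\{y:\ \langle u,y\rangle\ge2kT,\ \ \|y\|\le2\sqrt T(\rho+k)\},$$

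$$g_u(y)=\max\{0,\ 1-\operatorname{dist}(y,B_u)/d\}.$$

We use $g=g_U$ in (8) and average over $U$. There are three terms to estimate.

- If $\|Z\|\le2\rho\sqrt T$ and $\langle U,Z\rangle\ge0$, then $Z+2kU\in B_U$. By Markov's inequality and the symmetry of $U$, this has probability at least $3/8$.
- If $g_U(Z)>0$, then $\langle U,Z\rangle\ge kT$ and $\|Z\|\le\sqrt T(2\rho+3k)$. By Hoeffding's inequality, applied given $Z$, this has probability at most $\exp\big(-k^2T/(2(2\rho+3k)^2)\big)$.
- We have $k\,\mathbb E(\eta_U+\eta_{-U})\le2\tau$, and $2\tau e^{k\epsilon}\le1/8$.

Together these give

$$\frac14\le\exp\Big(k\epsilon-\frac{k^2T}{2(2\rho+3k)^2}\Big).$$

Since $k\epsilon+\ln4\le3k\epsilon$, it follows that $2\rho+3k\ge\sqrt{kT/(6\epsilon)}$. Since $k\le T/(216\epsilon)$, the term $3k$ is at most half of the right-hand side. Hence

$$\rho^2\ge\frac{kT}{96\,\epsilon}\ge\frac{\kappa T}{192\,\epsilon^2}.\qquad■$$

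### E. Proof of Theorem 3

We may assume $V\le N^2/256$. Put $V_1=NpT/\epsilon^2$ and $y=N_c/V_1$, so that $\Lambda(N_c)=\min\{T,\ln(e+y)\}$. By Lemma 1, it suffices to prove

$$V=\Omega\big(V_1\Lambda(N_c)\big). \tag{9}$$

If $\Lambda(N_c)<432$, then (9) follows from Lemma 2. Otherwise $T\ge432$ and $\ln(e+y)\ge432$, and in particular $N_c\ge1$. If $V\ge V_1\sqrt y$, then (9) holds because $\sqrt y\ge\ln(e+y)$ in this range.

In the remaining case, apply Lemmas 3 and 4 with

$$\rho^2=\frac{8V}{Np},\qquad \tau^2=\frac{8V}{N_c}<\frac8{\sqrt y}.$$

Here $\ln(1/(16\tau))\ge\frac14\ln y-4\ge\ln(e+y)/216$. So $\kappa\ge\Lambda(N_c)/216\ge2$, and Lemma 4 gives $V\ge V_1\kappa/1536$. This proves (9).

For the second claim, suppose that $\Delta$ does not depend on the readings. For uniform $j$, the statistic $2Q_j-\mathbf 1$ equals $u+Z$, where $u=2x_j-\mathbf 1$ and $Z=2D_j\Delta$. No colluders are needed to compute it.

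If $T\ge432$, Lemma 4 with $\tau=0$ and $\rho^2=8V/(Np)$ gives $V=\Omega(NpT^2/\epsilon^2)$. For smaller $T$, Lemma 2 gives the same bound. Lemma 1 supplies the remaining term. ■

## VI. Evaluation

The two bounds combine as follows.

**Corollary 1.** *Fix $p_c\in(0,1/2]$ and let $p_cN\le N_c\le N/2$. The least MSE of a proactive protocol that is $\epsilon$-DP against $N_c$ colluders is $\Theta(\Phi(N))$, with constants depending only on $p_c$.*

*Proof:* By (1), $\Lambda(N)\le(1+\ln(1/p_c))\Lambda(N_c)$. Apply Theorems 2 and 3. ■

Under these assumptions, three regimes illustrate the formula.

**Fault tolerance can be free.** If $w\Lambda(N)=O(T)$, the MSE is within a constant factor of a trusted curator's. Per-slot budgeting loses a factor $1+w$.

**The gain can be a factor of $T$.** Take $\epsilon=1$, $p=1/T$ and $N\ge T^2$. Per-slot budgeting and local randomization both give order $NT$, whereas the optimum is $\Theta(N)$.

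**The optimum depends on the network size.** Take $\epsilon=1$, $w=T\ge2$ and $N\ge T^2$. The optimum is

$$\Theta\big(T^2\min\{T,\ \ln(e+N/T^2)\}\big).$$

It rises from $T^2$ to $T^3$ as $N$ grows, although the expected number of failures is fixed. More generally, an error guarantee that depends only on $w$, $T$ and $\epsilon$, and holds for all $N$, must be $\Omega((1+w)T^2/\epsilon^2)$. Among such guarantees, that of [1] with per-slot budgets has the optimal order.

For a numerical comparison, take one day of one-minute readings ($T=1440$), with $N=10^6$, $N_c=10^5$, $p=10^{-3}$ and $\epsilon=1$. In units of one meter's maximum reading, (4) with its best budget split gives a root mean square error of about $7.5\times10^4$. With $\gamma=0.1$ and $\alpha=0.3$, (5) gives less than $1.55\times10^4$. These figures are evaluations of the formulas, not simulations.

## VII. Conclusion

We determined, up to constant factors, the error of proactive aggregation when pure differential privacy covers a whole load profile and a constant fraction of the meters collude. Future ciphertexts attain it once each meter filters its own privacy loss. The filter must sometimes stop a meter, and making such stops rare costs a logarithm. The lower bound shows that no other one-way protocol avoids that cost.

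Two cases remain open. Without colluders, our bounds differ by a factor of at most $O(\Lambda(N))$, and we do not know which is right. The lower bound also uses outages that last the whole window. We have not proved it for networks in which every outage is short.
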